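\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cN}{\mathcal N}
\newcommand{\sN}{\mathsf N}
\newcommand{\ORA}{\mathtt{ORACLE}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Online Learning with Approximation Oracles:\\ The Optimal Regret of Linear Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, the optimal regret of stochastic linear bandits whose offline problem is solved only approximately. A learner faces a fixed action set in $\R^d$ for $T\ge d^2$ rounds. It reaches the set through $Q$ calls to an $\alpha$-approximation oracle, which is only assumed to meet its guarantee. For $\alpha\in[1/2,1]$ and $Q$ above a small polynomial threshold, the minimax $\alpha$-regret is
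\[
\tilde\Theta\Big(d\sqrt T+\min\Big\{(1-\alpha)^{1/3}(dT)^{2/3},\ d^{3/2}\sqrt{T/\ln Q}\Big\}\Big).
\]
For constant $\alpha<1$ and polynomial $Q$, explore-then-commit is therefore optimal until $T\approx d^5$, and Thompson Sampling with oversampling is optimal afterwards. The factor $\sqrt d$ lost by oversampling can be removed when the oracle is exact, but no algorithm can remove it for all approximation oracles. Our hard oracle is warm-started, and we show that this matters: if the oracle restarts at every call, a new algorithm has $\alpha$-regret $\tilde O(d^{5/4}\sqrt T)$.
\end{abstract}

\section{Introduction}

In the \emph{stochastic linear bandit}, a learner repeatedly picks an action $a$ from a set $\cA\subset\R^d$ and receives a noisy reward with mean $\ip a{\theta^*}$, where $\theta^*$ is unknown. Upper Confidence Bound (UCB) algorithms attain the minimax regret $\tilde O(d\sqrt T)$ over $T$ rounds \cite{DHK,APS},\footnote{A tilde hides powers of $\ln T$.} but they optimize jointly over actions and parameters. Thompson Sampling (TS) needs only an \emph{oracle} for the offline problem, in which the parameter is given.

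The standard guarantee for TS is $\tilde O(d^{3/2}\sqrt T)$ \cite{AG,AL}. The extra factor comes from \emph{oversampling}: parameters are drawn from a region $\sqrt d$ times wider than the confidence ellipsoid, so that a draw is optimistic with constant probability. Without such inflation TS can fail \cite{HB}. This is a limitation of one algorithm, however. For a fixed action set and an \emph{exact} oracle, regret $\tilde O(d\sqrt T)$ is attainable in polynomial time \cite{IHSY}, and Gopalan \cite{Gop} recently attained it with one oracle call per round.

When the offline problem is NP-hard, one has only an $\alpha$-approximation oracle, and regret is measured against $\alpha$ times the optimum. This model is standard both for adversarial linear rewards \cite{KKL,HHLL} and for stochastic semi-bandits \cite{CWYW}. Approximation is known to cause trouble for TS \cite{WC}, and positive results have relied on the inner structure of the oracle \cite{Per}. Wang, Yang, Xu and Truong \cite{WYXT} explain why the usual analysis of oversampling breaks down, and ask for sampling methods with small regret when the offline problem is NP-hard. Their cumulative oversampling method treats influence maximization, using edge-level feedback and monotonicity.

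This leaves a basic question: \emph{does approximation make learning harder, even after the benchmark has been multiplied by $\alpha$?} For linear bandits, the familiar arguments give an upper bound of $\tilde O(d^{3/2}\sqrt T)$ and a lower bound of $\Omega(d\sqrt T)$.

\medskip\noindent\textbf{Our contribution} We show that it does, and we determine by how much (Theorem~\ref{thm:main}). With polynomially many oracle calls there are three regimes, up to logarithmic factors:
\begin{center}
\begin{tabular}{lll}
\hline
Accuracy of the oracle & Minimax $\alpha$-regret & Attained by\\
\hline
$1-\alpha\le d/\sqrt T$ & $d\sqrt T$ & phased exploration\\
$d/\sqrt T\le 1-\alpha\le d^{5/2}/\sqrt T$ & $(1-\alpha)^{1/3}(dT)^{2/3}$ & phased exploration\\
$1-\alpha\ge d^{5/2}/\sqrt T$ & $d^{3/2}\sqrt T$ & oversampling\\
\hline
\end{tabular}
\end{center}
The main part is the lower bound. It holds for every learner, on a fixed action set, although every action ever returned remains playable. In the last regime, recovering the rate $\tilde O(d\sqrt T)$ takes $\exp(\tilde\Omega(d))$ calls. For long horizons the bound also holds on packing problems with positive weights (Theorem~\ref{thm:packing}).

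The hard oracle remembers its previous solution. So the lower bound constrains every analysis that uses only the approximation guarantee. We then give an algorithm that uses one more property, namely that the oracle has no memory. Its $\alpha$-regret is $\tilde O(d^{5/4}\sqrt T)$ for every such oracle (Theorem~\ref{thm:memoryless}). We do not know whether the exponent $5/4$ is optimal. All our results concern linear rewards with bandit feedback, and we make no claim about semi-bandit influence maximization.

Several ingredients have earlier sources. Hiding a long vector from an oracle is the idea behind lower bounds for the diameter of a convex body \cite{BGKKLS}. Our oracle runs the perceptron \cite{Nov}, and limiting leakage through a mistake bound comes from private query release \cite{HR}. Designs based on Gaussian width appear in \cite{WKJ}, and designs reweighted by estimated gaps in \cite{ZFLM}. Our oversampling upper bound is a routine adaptation of \cite{DHK,AL,OI}. Shifting an estimate towards high values is the idea of Feel-Good TS \cite{Zha}. Our shifts resemble the repairs of Jin \cite{Jin}, who enumerates all repair sequences, whereas we compute ours from oracle calls.

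\section{Linear Bandits with an Approximation Oracle}

The action set $\cA$ is a compact subset of the Euclidean unit ball of $\R^d$ that contains $0$. Let $h(w)=\max_{a\in\cA}\ip aw\ge0$.

\begin{definition}
An \emph{$\alpha$-approximation oracle} answers each query $w\in\R^d$ with an action $a=\ORA(w)\in\cA$ such that $\ip aw\ge\alpha h(w)$. It may be randomized and may remember earlier queries, but it sees neither the learner's plays nor the rewards. It is \emph{memoryless} if each answer is drawn afresh from a distribution that depends only on the current query.
\end{definition}

Queries may have either sign. For a \emph{packing} problem, where $\cA\subset\R^d_+$ is closed under decreasing coordinates, an oracle for nonnegative weights suffices: run it on the positive part of $w$, and set to zero the coordinates of the answer where $w$ is negative.

\begin{problem}\label{prob}
The learner knows $d$, $T$ and $\alpha$, but not $\cA$ or $\theta^*$, where $\|\theta^*\|\le1$. It may call the oracle at any time, at most $Q$ times in total. In round $t$ it plays an action $a_t$ that the oracle has already returned, and observes $y_t=\ip{a_t}{\theta^*}+\zeta_t$ with independent noise $\zeta_t\sim\cN(0,1)$. It seeks to minimize the \emph{$\alpha$-regret}
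\[
R^\alpha(T)=\E\sum_{t=1}^T\big(\alpha h(\theta^*)-\ip{a_t}{\theta^*}\big).
\]
\end{problem}

The restriction on plays expresses black-box access: the oracle is the learner's source of feasible solutions. The scaled regret of \cite{WYXT} corresponds to $R^\alpha(T)/\alpha$. We write $\mathfrak R(d,T,\alpha,Q)$ for the infimum over learners of the supremum of $R^\alpha(T)$ over action sets, parameters and oracles.

Throughout, $d\ge2$, $T\ge d^2$ and $L=\ln T>1$. Let $a^*$ be an optimal action, $h^*=h(\theta^*)\in[0,1]$, and $\Delta(a)=h^*-\ip a{\theta^*}\in[0,2]$. We write $\|x\|_V^2=x^\top Vx$. The letters $c,C$ and the $O(\cdot)$ notation refer to absolute constants.

\section{A Lazy Approximation Oracle}\label{sec:oracle}

An exact oracle must hand over a hidden good action as soon as a query favors it. An approximation oracle can instead return another action that scores equally well on that query. Ours builds this substitute from the learner's own queries.

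Let $n=d-1$ and $\alpha\in[1/2,1]$, and write points of $\R^d$ as $(\lambda,x)\in\R\times\R^n$. For a unit vector $z\in\R^n$, let
\[
\cA_z=\tfrac18\Big(\{0\}\cup\{\alpha^{-1}(1,z)\}\cup\{(1,x):\|x\|\le3\}\cup\{(\alpha^2,x):\|x\|\le7\}\Big).
\]
This set lies in the unit ball. Besides $0$, it consists of a hidden action, an \emph{upper disc} and a \emph{lower disc}.

\begin{algo}[\texttt{LAZY}, with parameter $r\in(0,1)$]\label{alg:lazy}
The oracle stores a vector $p\in\R^n$, initially $0$. On query $w=(w_0,w')$:
\begin{enumerate}
\item Let $u=w'/\|w'\|$, or $u=0$ if $w'=0$.
\item While $\ip{z-p}u>r$, take the \emph{step} $p\leftarrow p+ru$.
\item Among $\frac18(1,p+ru)$, $\frac18(\alpha^2,7u)$ and $0$, return the first that maximizes the inner product with $w$.
\end{enumerate}
\end{algo}

\begin{theorem}\label{thm:lazy}
\texttt{LAZY} is an $\alpha$-approximation oracle for $\cA_z$. On any sequence of queries it takes at most $r^{-2}$ steps in total, and $\|p\|\le2$ always holds.
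\end{theorem}

The proof is in Appendix~\ref{app:lower}. Note that the answers depend on $z$ only through the times at which steps are taken.

\section{Online Learning Algorithms}\label{sec:alg}

Our algorithms share one operation. A \emph{design} is a pair $(V,B)$, initially $(I,0)$, with ridge estimate $\hat\theta=V^{-1}B$. To \emph{add} an action $a$ is to play it $n_a=\lceil\|a\|_{V^{-1}}^{-2}\rceil$ times and then set
\[
V\leftarrow V+n_aaa^\top,\qquad B\leftarrow B+a\cdot(\text{sum of these rewards}).
\]
If $a=0$, it is played until the end. Every algorithm stops when the $T$ rounds are used up. Define
\[
J=\lceil d\log_2(1+T)\rceil+1,\qquad \beta=1+\sqrt{d\ln(1+T)+4L}.
\]
Since $\|a\|_{V^{-1}}\le1$, a nonzero added action satisfies
\begin{equation}\label{eq:add}
1\le n_a\|a\|^2_{V^{-1}}\le2 .
\end{equation}
Hence a completed addition at least doubles $\det V$. As $\det V\le(1+T)^d$, a design receives at most $J$ additions, including one that the horizon interrupts.

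\subsection{Oversampling}

\begin{algo}[\texttt{OVERSAMPLE}, with parameter $1\le\ell\le d$]\label{alg:over}
Start a design, let $N=\lceil12e^\ell L\rceil$, and repeat:
\begin{enumerate}
\item Draw $w_1,\dots,w_N$ independently from $\cN(\hat\theta,\beta^2V^{-1}/\ell)$, and let $a_i=\ORA(w_i)$.
\item Add an action $a_i$ that maximizes $\ip{a_i}{w_i}$.
\end{enumerate}
\end{algo}

\subsection{Phased exploration}

The second algorithm estimates $\theta^*$ well enough to evaluate any answer that the oracle might give. This requires playing actions whose gap is of order $1-\alpha$, which explains the $T^{2/3}$ term.

\begin{algo}[\texttt{PHASED}]\label{alg:phased}
Let $\epsilon_0=Ld/\sqrt T+((1-\alpha)L^2d^2/T)^{1/3}$, $\mu=0$ and $\rho=4$.
\begin{enumerate}
\item While $\rho/2\ge\max\{1-\alpha,8\epsilon_0\}$, set $\mu\leftarrow\mathtt{REFINE}(\mu,\rho,\rho/8)$ and then halve $\rho$.
\item Set $\mu\leftarrow\mathtt{REFINE}(\mu,\rho,\epsilon_0)$, call the oracle at $\mu$, and play its answer until the end.
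\end{enumerate}
The routine $\mathtt{REFINE}(\mu,\rho,\epsilon)$ starts a new design and sets
\[
M=20\sqrt L\,\rho/\epsilon,\qquad \hat a=\ORA(\mu),\qquad G(a)=\max\{\rho,\ \tfrac52\rho+\ip{\hat a-a}\mu\}.
\]
It then repeats:
\begin{enumerate}
\item[(a)] Draw $\lceil16L\rceil$ independent vectors $\xi\sim\cN(0,M^2V^{-1})$, and call the oracle at all points $\mu\pm\xi$.
\item[(b)] If some answer $a$ has $12M\sqrt d\,\|a\|_{V^{-1}}\ge G(a)$, add the first such answer. Otherwise return $\hat\theta$.
\end{enumerate}
\end{algo}

\subsection{Sampling with repairs}

The third algorithm is for memoryless oracles. It inflates the posterior standard deviation by about $d^{1/4}$ instead of $\sqrt d$, so its samples may fail to be optimistic. When they do, it moves the center of the sampling distribution in a direction learned from the oracle. Define
\[
\kappa=72d^{1/4},\quad \eta=\frac{\kappa^2}{72},\quad S=\Big\lceil \frac J{\sqrt d}\Big\rceil,\quad K=\lceil d+30L\rceil,\quad W=\beta+\frac{3S\eta}\kappa+3\kappa\sqrt{2K}.
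\]
Given a target value $b$, a call with query $w$ and answer $a$ is a \emph{hit} if $\ip aw\ge b$.

\begin{algo}[\texttt{REPAIRED-TS}]\label{alg:repair}
Let $l=-1$, $\epsilon=1/2$ and $\bar a=\ORA(0)$. While $\epsilon>d^{5/4}L^{5/2}/\sqrt T$:
\begin{enumerate}
\item Run $\mathtt{IMPROVE}(l+2\epsilon,\epsilon)$ until it returns an action or has failed $\lceil3L\rceil$ times.
\item If it returned an action, store this as $\bar a$ and set $l\leftarrow l+\epsilon$. In either case, set $\epsilon\leftarrow3\epsilon/4$.
\end{enumerate}
Then play $\bar a$ until the end. The routine $\mathtt{IMPROVE}(b,\epsilon)$ starts a new design and an offset $\pi=0$, and repeats:
\begin{enumerate}
\item[(a)] Let $\mu=V^{-1}(B+\pi)$. Call the oracle at $K$ independent draws from $\cN(\mu,2\kappa^2V^{-1})$.
\item[(b)] If there is a hit, let $a$ be the answer of the first one. Return $a$ if $W\|a\|_{V^{-1}}\le\epsilon$, and add $a$ otherwise.
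\item[(c)] If there is no hit, perform a repair. After the $S$-th repair, fail.
\end{enumerate}
A \emph{repair} leaves $(V,B)$ unchanged. It uses fresh standard Gaussian vectors $g,g',g_1,\dots,g_K$ and a fresh uniform $s\in[0,1]$:
\begin{enumerate}
\item[(i)] For each addition $(a,n_a)$ in the design, replay $a$ for $\lceil n_a/\kappa^2\rceil$ rounds. Perturb the average reward by independent centered Gaussian noise to obtain $\tilde y_a$ with variance exactly $\kappa^2/n_a$.
\item[(ii)] Let $\tilde\theta=V^{-1}(\sum n_a\tilde y_aa+\kappa g)$ and $x=\mu+s(\tilde\theta-\mu)+\kappa\sqrt{1-s^2}\,V^{-1/2}g'$.
\item[(iii)] Call the oracle at $x+\kappa V^{-1/2}g_i$ for $i\le K$, and let $\chi_i\in\{0,1\}$ indicate a hit.
\item[(iv)] Let $u=(K\kappa)^{-1}V^{1/2}\sum_i\chi_ig_i$, and set $\pi\leftarrow\pi+\eta u$.
\end{enumerate}
\end{algo}

Apart from oracle calls, all three learners use only random sampling and linear algebra, and their running time is polynomial in $d$, $T$ and the number of calls.

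\section{Regret Analysis}

The price of approximation turns out to be the factor
\[
\Gamma=\max\Big\{1,\ \min\Big\{\Big(\frac{(1-\alpha)\sqrt T}{d}\Big)^{1/3},\ \sqrt{\frac d{\ln Q}}\Big\}\Big\}.
\]
Within a factor of two, $\Gamma d\sqrt T$ equals the expression in the abstract.

\begin{theorem}\label{thm:main}
For $d\ge2$, $T\ge d^2$, $\alpha\in[1/2,1]$ and $Q\ge Cd^2L^6$,
\[
c\,\Gamma d\sqrt T\ \le\ \mathfrak R(d,T,\alpha,Q)\ \le\ CL^{3/2}\,\Gamma d\sqrt T .
\]
The lower bound holds for all $Q\ge d$. The upper bound is attained by Algorithm~\ref{alg:over} or Algorithm~\ref{alg:phased}.
\end{theorem}

\noindent\textit{Proof sketch (full proof in Appendices~\ref{app:lower} and~\ref{app:upper}).}
For the lower bound, run \texttt{LAZY} with a random $z$ and $\theta^*=(\frac12,\delta z)$. The learner loses order $\delta$ per round until it has order $d$ nats of information about $z$. There are three sources of information:
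\begin{itemize}
\item The times of the steps, and the rewards along their directions, give $O(r^{-2}\ln Q)$ nats.
\item In other directions, answers in the upper disc have length $O(r)$, and give $O(\delta^2r^2T/d)$ nats.
\item A play in the lower disc gives $O(\delta^2/d)$ nats, and costs order $1-\alpha$.
\end{itemize}
With $r$ of order $1/\Gamma$ and $\delta$ of order $\Gamma d/\sqrt T$, the first two are insufficient, and using the third costs order $\delta T$.

For the upper bound, \texttt{OVERSAMPLE} is optimistic with high probability, and this survives approximation. In \texttt{REFINE}, the queries ignore the rewards of the current phase. The estimation error is therefore Gaussian, and random queries suffice to certify that it is small on all of $\cA$. \hfill$\square$

\medskip
In a packing problem, the learner can also discard part of a returned solution. This does not remove the gap.

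\begin{theorem}\label{thm:packing}
Let $\alpha\in[1/2,1]$, $Q\ge d$, $T\ge d^7$ and $\Gamma\ge C$. The lower bound $c\,\Gamma d\sqrt T$ holds on packing problems in which all coordinates of $\theta^*$ are positive, even if the learner may play any nonnegative vector that is dominated coordinatewise by an answer.
\end{theorem}

Finally, restarting the oracle provably helps.

\begin{theorem}\label{thm:memoryless}
For every $\alpha\in(0,1]$ and every memoryless $\alpha$-approximation oracle, Algorithm~\ref{alg:repair} makes $O(d(d+L)L^3)$ calls and has
\[
R^\alpha(T)=O\big(d^{5/4}L^{5/2}\sqrt T\big).
\]
It does not need to know $\alpha$.
\end{theorem}

\noindent\textit{Proof sketch (full proof in Appendix~\ref{app:memoryless}).}
Since the oracle is memoryless, the probability of a hit is a fixed smooth function of the center of the sampling distribution. If $b\le\alpha h^*$, this function is at least $1/2$ at $\theta^*$. If it is small at $\mu$, its average gradient between $\mu$ and $\theta^*$ is correlated with $\theta^*-\mu$. A repair estimates this gradient and reduces $\|\mu-\theta^*\|_V^2$ by order $\kappa^2$ in expectation. So $\tilde O(d/\kappa^2)$ repairs suffice. At accuracy $\epsilon$, the additions cost $\tilde O(\kappa^2d^2/\epsilon)$ and each repair costs $\tilde O(d^2/\epsilon)$. The totals balance when $\kappa$ is of order $d^{1/4}$. \hfill$\square$

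\begin{thebibliography}{99}\small
\bibitem{APS} Y. Abbasi-Yadkori, D. P\'al and C. Szepesv\'ari. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
\bibitem{AL} M. Abeille and A. Lazaric. Linear Thompson sampling revisited. AISTATS, 2017.
\bibitem{AG} S. Agrawal and N. Goyal. Thompson sampling for contextual bandits with linear payoffs. ICML, 2013.
\bibitem{BGKKLS} A. Brieden, P. Gritzmann, R. Kannan, V. Klee, L. Lov\'asz and M. Simonovits. Deterministic and randomized polynomial-time approximation of radii. Mathematika, 2001.
\bibitem{CWYW} W. Chen, Y. Wang, Y. Yuan and Q. Wang. Combinatorial multi-armed bandit and its extension to probabilistically triggered arms. JMLR, 2016.
\bibitem{DHK} V. Dani, T. Hayes and S. Kakade. Stochastic linear optimization under bandit feedback. COLT, 2008.
\bibitem{Gop} A. Gopalan. Efficient randomized sampling for linear bandits with optimal minimax regret. arXiv:2612.40460.
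\bibitem{HB} N. Hamidi and M. Bayati. On frequentist regret of linear Thompson sampling. arXiv:2006.06790.
\bibitem{HR} M. Hardt and G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. FOCS, 2010.
\bibitem{HHLL} E. Hazan, W. Hu, Y. Li and Z. Li. Online improper learning with an approximation oracle. NeurIPS, 2018.
\bibitem{IHSY} S. Ito, S. Hirahara, T. Soma and Y. Yoshida. Tight first- and second-order regret bounds for adversarial linear bandits. NeurIPS, 2020.
\bibitem{Jin} T. Jin. Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170.
\bibitem{KKL} S. Kakade, A. Kalai and K. Ligett. Playing games with approximation algorithms. SIAM J. Comput., 2009.
\bibitem{KN} S. Kakade and A. Ng. Online bounds for Bayesian algorithms. NeurIPS, 2004.
\bibitem{LS} T. Lattimore and C. Szepesv\'ari. \emph{Bandit Algorithms}. Cambridge University Press, 2020.
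\bibitem{LT} M. Ledoux and M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{Nov} A. Novikoff. On convergence proofs on perceptrons. Symposium on the Mathematical Theory of Automata, 1962.
\bibitem{OI} M. Oh and G. Iyengar. Thompson sampling for multinomial logit contextual bandits. NeurIPS, 2019.
\bibitem{Per} P. Perrault. When combinatorial Thompson sampling meets approximation regret. NeurIPS, 2022.
\bibitem{WKJ} A. Wagenmaker, J. Katz-Samuels and K. Jamieson. Experimental design for regret minimization in linear bandits. AISTATS, 2021.
\bibitem{WC} S. Wang and W. Chen. Thompson sampling for combinatorial semi-bandits. ICML, 2018.
\bibitem{WYXT} S. Wang, S. Yang, Z. Xu and V.-A. Truong. Online learning with cumulative oversampling: application to budgeted influence maximization. arXiv:2004.11963.
\bibitem{Zha} T. Zhang. Feel-Good Thompson sampling for contextual bandits and reinforcement learning. SIAM J. Math. Data Sci., 2022.
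\bibitem{ZFLM} Y. Zhu, D. Foster, J. Langford and P. Mineiro. Contextual bandits with large action spaces: made practical. ICML, 2022.
\end{thebibliography}

\appendix

\section{Proofs of the lower bounds}\label{app:lower}

\subsection{Proof of Theorem~\ref{thm:lazy}}

A step is taken only when $\ip{z-p}u>r$, and then
\[
\|z-p-ru\|^2=\|z-p\|^2-2r\ip{z-p}u+r^2<\|z-p\|^2-r^2 .
\]
Initially $\|z-p\|=1$. So there are at most $r^{-2}$ steps, and $\|p\|\le2$. In particular $\|p+ru\|\le3$, and every answer lies in $\cA_z$.

Omit the common factor $\frac18$, and let $v\ge0$ be the inner product of the answer with $w$. After the loop, $\ip{p+ru}{w'}\ge\ip z{w'}$. Hence $v\ge\ip{(1,z)}w$, which is $\alpha$ times the value of the hidden action. The point $(\alpha^2,7u)$ is optimal in the lower disc. So $v$ is at least the value of every point of that disc and, being nonnegative, at least $\alpha$ times that value. Finally, for $\|x\|\le3$,
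\[
\alpha(1,x)=\frac{\alpha}{1+\alpha}(1,z)+\frac1{1+\alpha}\big(\alpha^2,\ \alpha(1+\alpha)x-\alpha z\big).
\]
The last point lies in the lower disc, so $v\ge\alpha\ip{(1,x)}w$. \hfill$\square$

\subsection{Definitions}

Let $c_0=1/40000$, and assume for now that $\Gamma>1/c_0$. Set
\[
r=\frac1{c_0\Gamma},\qquad \delta=\frac{c_0d}{r\sqrt T}=\frac{c_0^2\Gamma d}{\sqrt T},\qquad m=\lfloor r^{-2}\rfloor .
\]
Then $r<1$, and the definition of $\Gamma$ gives
\begin{equation}\label{eq:params}
r^{-2}\ln Q\le c_0^2d\le2c_0^2n,\qquad \frac\delta{r^2}=\frac{c_0^4\Gamma^3d}{\sqrt T}\le1-\alpha .
\end{equation}
Draw $z$ uniformly from $\{\pm n^{-1/2}\}^n$. Use the set $\cA_z$, the oracle \texttt{LAZY}, and $\theta^*=(\frac12,\delta z)$. Since $\delta\le\frac12$, we have $\|\theta^*\|\le1$. We bound the regret on average over $z$, so we may assume that the learner is deterministic.

Let $\omega$ list, with multiplicity, the indices of the calls at which steps are taken. Padded to length $m$, it lies in a set of size $(Q+1)^m$. Let $Y=(y_1,\dots,y_T)$. The pair $(\omega,Y)$ determines all queries, answers and plays.

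\subsection{An information bound}

\begin{lemma}\label{lem:info}
Suppose that $y_t=b_t+\frac\delta8\ip{p_t+q_t}z+\zeta_t$, where $b_t$, $p_t$ and $q_t$ are functions of $(\omega,y_1,\dots,y_{t-1})$, and each $p_t$ is $0$ or a value taken by the oracle's vector $p$. If $\E\sum_t\|q_t\|^2\le1600r^2T$, then $\hat z=\E[z\mid\omega,Y]$ satisfies $\E\|\hat z\|\le1/14$.
\end{lemma}

\begin{proof}
Let $v_t=\frac\delta8(p_t+q_t)$. Set $b_t=0$ and $v_t=0$ on arguments that never occur. With $\varphi$ the standard normal density, define
\[
f_\omega(y\mid z')=\prod_{t=1}^T\varphi\big(y_t-b_t-\ip{v_t}{z'}\big).
\]
For each fixed $\omega$ and $z'\in\R^n$, this is a probability density in $y$. Given $z$, the list $\omega$ is determined by $Y$, and the joint density of $(\omega,Y)$ at its realized value is $f_\omega(Y\mid z)$.

Let $\tau=1/(c_0n)$, and let $\bar f_\omega$ be the mixture of $f_\omega(\cdot\mid z')$ over $z'\sim\cN(0,\tau I)$. Let $D=\det(I+\tau\sum_tv_tv_t^\top)$. Evaluating the Gaussian integral, as in the analysis of Bayesian regression \cite{KN}, gives
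\[
\bar f_\omega(y)=D^{-1/2}\max_{z'}f_\omega(y\mid z')e^{-\|z'\|^2/(2\tau)}\ \ge\ D^{-1/2}f_\omega(y\mid z)e^{-1/(2\tau)} .
\]
Mutual information is at most the expected log-likelihood ratio against any reference law that does not depend on $z$. With the reference $(Q+1)^{-m}\bar f_\omega(y)$, we obtain
\begin{equation}\label{eq:mi}
\mathcal I(z;\omega,Y)\le m\ln(Q+1)+\tfrac12c_0n+\tfrac12\E\ln D .
\end{equation}

We have $\tau\sum_tv_tv_t^\top\preceq X+X'$, where $X=\frac{\tau\delta^2}{32}\sum_tp_tp_t^\top$ and $X'=\frac{\tau\delta^2}{32}\sum_tq_tq_t^\top$. By concavity of $\ln\det$,
\[
\ln D\le\ln\det(I+X)+\operatorname{tr}X'.
\]
Since $\tau\delta^2r^2T=c_0d^2/n\le4c_0n$, the hypothesis gives $\E\operatorname{tr}X'\le200c_0n$. All $p_t$ lie in the span of the step directions, so $X$ has rank at most $m$. Its eigenvalues are at most $\tau\delta^2T/8\le c_0n/(2r^2)\le d^2-1$. Hence $\ln\det(I+X)\le2m\ln d\le2m\ln Q$. By \eqref{eq:params} and \eqref{eq:mi},
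\[
\mathcal I(z;\omega,Y)\le3m\ln Q+100.5\,c_0n\le101c_0n .
\]
The coordinates of $z$ are independent, so Pinsker's inequality gives
\[
\mathcal I(z;\omega,Y)\ge\sum_i\mathcal I(z_i;\omega,Y)\ge\frac n2\E\|\hat z\|^2 .
\]
Therefore $\E\|\hat z\|\le\sqrt{202c_0}\le1/14$.
\end{proof}

\subsection{Proof of the lower bound in Theorem~\ref{thm:main}}

Suppose first that $\Gamma\le1/c_0$. Let $\cA$ be the unit ball, and let the oracle return $\alpha w/\|w\|$, or $0$ if $w=0$. Then $R^\alpha(T)$ is the ordinary regret of the actions $a_t/\alpha$ for the parameter $\alpha\theta^*$. Lemma~\ref{lem:ball} gives $R^\alpha(T)\ge d\sqrt T/(16\sqrt3)$ for some $\theta^*$ with $\|\theta^*\|^2=d^2/(48\alpha^2T)\le1$. This proves the claim in this case.

Now let $\Gamma>1/c_0$, and use the random instance above. Write $a_t=\frac18(\lambda_t,x_t)$. Let $N_0$ count the plays outside the upper disc, for which $1-\lambda_t\ge1-\alpha$. The hidden action shows that $\alpha h^*\ge\frac18(\frac12+\delta)$. Hence
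\begin{equation}\label{eq:lb}
8R^\alpha(T)\ge\frac{1-\alpha}2\,\E N_0+\delta\sum_{t=1}^T\big(1-\E\ip{x_t}z\big).
\end{equation}
Since $\|x_t\|\le7$, the second term is at least $-6\delta T$.

If $\E N_0\ge14r^2T$, the first term is at least $7\delta T$ by \eqref{eq:params}, so $8R^\alpha(T)\ge\delta T$.

Otherwise, write $x_t=p_t+q_t$. For a play in the upper disc, take $(p_t,q_t)=(p,ru)$ from the first call that returned it. For any other play, take $(0,x_t)$. Then
\begin{equation}\label{eq:q}
\E\sum_t\|q_t\|^2\le r^2T+49\,\E N_0\le687r^2T .
\end{equation}
Lemma~\ref{lem:info} applies with $b_t=\lambda_t/16$, and gives $\E\ip{x_t}z=\E\ip{x_t}{\hat z}\le1/2$. So $8R^\alpha(T)\ge\delta T/2$.

In both cases $R^\alpha(T)\ge\delta T/16=c_0^2\Gamma d\sqrt T/16$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:packing}}

Take $C>1/c_0$, and keep $r$, $\delta$ and $z$. Since $T\ge d^7$ and $\Gamma^2\le d/\ln2$, \eqref{eq:params} gives $\delta\le r^2/(2000d)$. Let $U$ map $\R^n$ isometrically onto the orthogonal complement of the all-ones vector $\mathbf 1\in\R^d$. Define
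\[
\Lambda(\lambda,x)=\frac{\lambda\mathbf 1+Ux/28}{\sqrt d},\qquad \theta^*=\frac{\mathbf 1}{2\sqrt d}+28\sqrt d\,\delta\,Uz .
\]
Then $\Lambda\cA_z\subset[0,d^{-1/2}]^d$ and $\Lambda^\top\theta^*=(\frac12,\delta z)$. Also $\|\theta^*\|\le1$, and every coordinate of $\theta^*$ is at least $1/(4\sqrt d)$.

Let $\cA$ be the downward closure of $\Lambda\cA_z$ in $\R_+^d$. On a query $w$ with positive part $w_+$, the oracle runs \texttt{LAZY} at $\Lambda^\top w_+$, applies $\Lambda$, and sets to zero the coordinates where $w$ is negative. By Theorem~\ref{thm:lazy}, this is an $\alpha$-approximation oracle.

Each play has the form $\frac18\Lambda(\lambda_t,x_t)-s_t$, where $\frac18(\lambda_t,x_t)$ is an answer of \texttt{LAZY} and $s_t\in[0,d^{-1/2}]^d$. We use the first such answer, so these quantities are functions of $\omega$ and the earlier rewards. The regret is at least one eighth of the right side of \eqref{eq:lb}, plus
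\[
\E\sum_t\ip{s_t}{\theta^*}\ge\tfrac14\E\sum_t\|s_t\|^2 .
\]
If $\E\sum_t\|s_t\|^2\ge4\delta T$, the regret is at least $\delta T-\frac68\delta T$. If $\E N_0\ge14r^2T$, we conclude as before. In the remaining case, the rewards have the form required by Lemma~\ref{lem:info}, with $q_t$ replaced by $q_t'=q_t-224\sqrt d\,U^\top s_t$. By \eqref{eq:q},
\[
\E\sum_t\|q'_t\|^2\le1374r^2T+8\cdot224^2d\,\delta T\le1600r^2T .
\]
Again $\E\ip{x_t}z\le1/2$, and the regret is at least $\delta T/16$. \hfill$\square$

\section{Regret analysis of Algorithms~\ref{alg:over} and~\ref{alg:phased}}\label{app:upper}

The $\alpha$-regret of a round is at most $2$, so an event of probability $O(1/T)$ contributes $O(1)$. We discard such events.

\subsection{Oversampling}

\begin{lemma}\label{lem:over}
Algorithm~\ref{alg:over} makes $O(e^\ell dL^2)$ calls and has $R^\alpha(T)=O\big((dL)^{3/2}\sqrt{T/\ell}\big)$.
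\end{lemma}

\begin{proof}
There are at most $\min\{J,T\}$ iterations, which gives the number of calls. Consider an iteration that starts with $\|\hat\theta-\theta^*\|_V\le\beta$. By Lemma~\ref{lem:conf}, this holds for all iterations with probability at least $1-T^{-2}$.

By Lemma~\ref{lem:gauss}(a), each sample satisfies $\ip{a^*}{w_i}\ge h^*$ with probability at least $e^{-\ell}/6$. So some sample does, except with probability $T^{-2}$. By Lemma~\ref{lem:gauss}(b), except with probability $T^{-2}$, all samples satisfy
\[
\|w_i-\theta^*\|_V\le W_0:=\beta+\frac\beta{\sqrt\ell}\Big(\sqrt d+\sqrt{2\ln(NT^2)}\Big)=O\Big(\frac{dL}{\sqrt\ell}\Big).
\]
On these events, the selected pair $(a,w)$ has $\ip aw\ge\alpha h^*$. Each play of $a$ therefore has $\alpha$-regret at most $\ip a{w-\theta^*}\le W_0\|a\|_{V^{-1}}$. By \eqref{eq:add}, an iteration with $k\le n_a$ plays costs at most $W_0\sqrt{2k}$. By Cauchy--Schwarz, the total is at most $W_0\sqrt{2JT}$.
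\end{proof}

\subsection{Phased exploration}

For $\rho>0$, define the seminorm
\[
\sN_\rho(x)=\max_{a\in\cA}\frac{|\ip ax|}{\rho+\Delta(a)} .
\]

\begin{lemma}\label{lem:refine}
Let $\alpha\ge1/2$, $\rho\ge1-\alpha$ and $\sN_\rho(\mu-\theta^*)\le1/4$. Then the gaps $\Delta(a_t)$ of the plays in $\mathtt{REFINE}(\mu,\rho,\epsilon)$ sum to $O(d^2L^2\rho/\epsilon^2)$. The probability that it returns a vector $\hat\theta$ with $\sN_\rho(\hat\theta-\theta^*)>\epsilon/\rho$ is at most $(J+2)/T^2$.
\end{lemma}

\begin{proof}
\emph{Cost.} By hypothesis, every $a\in\cA$ satisfies
\begin{equation}\label{eq:sandwich}
h^*-\tfrac54\Delta(a)-\tfrac14\rho\le\ip a\mu\le h^*-\tfrac34\Delta(a)+\tfrac14\rho .
\end{equation}
Since $\alpha h^*\ge h^*-\rho$, it follows that $h^*-\frac54\rho\le\ip{\hat a}\mu\le h^*+\frac14\rho$. Therefore
\begin{equation}\label{eq:G}
\tfrac34(\rho+\Delta(a))\le G(a)\le3(\rho+\Delta(a)).
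\end{equation}
An added action has $n_a\le288M^2d/G(a)^2$ by \eqref{eq:add}, so $n_a\Delta(a)\le384M^2d/\rho$. There are at most $J$ additions, which gives the first claim.

\emph{A large perturbation is detected.} Suppose that $\sN_\rho(\xi)>5$ and $\|\xi\|_V\le3M\sqrt d$. After changing the sign of $\xi$ if necessary, some $a'\in\cA$ has $\ip{a'}\xi>5(\rho+\Delta(a'))$. By \eqref{eq:sandwich}, $\ip{a'}{\mu+\xi}\ge h^*+\frac{19}4\rho$. Any valid answer $a$ at $\mu+\xi$ thus satisfies
\[
\ip a{\mu+\xi}\ge\alpha h^*+\tfrac{19}8\rho\ge h^*+\tfrac{11}8\rho .
\]
By \eqref{eq:sandwich} and \eqref{eq:G}, $\ip a\xi\ge\frac98\rho+\frac34\Delta(a)\ge G(a)/4$. Since $\ip a\xi\le3M\sqrt d\,\|a\|_{V^{-1}}$, this answer passes the test in step (b).

Markov's inequality gives $\PP(\|\xi\|_V>3M\sqrt d)\le1/9$. So if the current $V$ has $\PP(\sN_\rho(\xi)>5)\ge1/4$, each draw is detected with probability more than $1/8$, and the iteration returns with probability at most $T^{-2}$. There are at most $J+1$ iterations. Except with probability $(J+1)/T^2$, the matrix $V$ at the time of return therefore satisfies
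\begin{equation}\label{eq:median}
\PP\big(\sN_\rho(V^{-1/2}g)\le5/M\big)\ge3/4,\qquad g\sim\cN(0,I).
\end{equation}

\emph{Accuracy.} Let $\sigma=\max_a\|a\|_{V^{-1}}/(\rho+\Delta(a))$. A standard normal variable lies in $[-1,1]$ with probability less than $3/4$, so \eqref{eq:median} implies $\sigma\le5/M$. The map $g\mapsto\sN_\rho(V^{-1/2}g)$ is $\sigma$-Lipschitz. By Lemma~\ref{lem:gauss}(b), it exceeds $5(1+2\sqrt L)/M$ with probability at most $T^{-2}$.

The queries, answers and plays in this run of \texttt{REFINE} do not depend on the rewards of the run. Conditionally on them,
\[
\hat\theta-\theta^*=-V^{-1}\theta^*+\xi',\qquad \xi'\sim\cN\big(0,V^{-1}(V-I)V^{-1}\big).
\]
The covariance of $\xi'$ is at most $V^{-1}$, so by Lemma~\ref{lem:gauss}(c) the same tail bound holds for $\sN_\rho(\xi')$. Also $\sN_\rho(V^{-1}\theta^*)\le\sigma$. Hence $\sN_\rho(\hat\theta-\theta^*)\le5(2+2\sqrt L)/M\le\epsilon/\rho$, except with probability $T^{-2}$.
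\end{proof}

\begin{lemma}\label{lem:phased}
For $\alpha\ge1/2$, Algorithm~\ref{alg:phased} makes $O(dL^3)$ calls and has
\[
R^\alpha(T)=O(\epsilon_0T)=O\big(Ld\sqrt T+(1-\alpha)^{1/3}(LdT)^{2/3}\big).
\]
\end{lemma}

\begin{proof}
There are $O(L)$ runs of \texttt{REFINE}, each with $O(JL)$ calls. The regret bound is trivial if $\epsilon_0>1/2$, so assume otherwise. Then $T\ge4d^2L^2$, and the failure probabilities in Lemma~\ref{lem:refine} sum to $O(1/T)$.

Initially $\sN_4(\mu-\theta^*)\le1/4$. Since $\sN_{\rho/2}\le2\sN_\rho$, each run in the loop establishes the hypothesis of Lemma~\ref{lem:refine} for the next run. The final $\rho$ lies between $\max\{1-\alpha,8\epsilon_0\}$ and twice this number. Summing a geometric series, the runs cost
\[
O\Big(d^2L^2\Big(\frac1{\epsilon_0}+\frac{1-\alpha}{\epsilon_0^2}\Big)\Big)=O(\epsilon_0T).
\]
Let $a$ be the final answer, and suppose that its $\alpha$-regret $x=\alpha h^*-\ip a{\theta^*}$ is positive. We have $\ip a\mu\ge\alpha\ip{a^*}\mu\ge\alpha h^*-\epsilon_0$ and $\Delta(a)\le\rho+x$. Hence
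\[
x\le\epsilon_0+\frac{\epsilon_0}\rho(2\rho+x)\le3\epsilon_0+\frac x8 .
\]
So $x\le4\epsilon_0$, and the remaining rounds cost at most $4\epsilon_0T$.
\end{proof}

\subsection{Proof of the upper bound in Theorem~\ref{thm:main}}

Take $\ell=\min\{d,\frac12\ln Q\}$. For $Q\ge Cd^2L^6$, both algorithms make at most $Q$ calls. By Lemmas~\ref{lem:over} and~\ref{lem:phased}, their regrets are at most $CL^{3/2}d\sqrt T$ times
\[
\max\big\{1,\sqrt{d/\ln Q}\big\}\qquad\text{and}\qquad\max\big\{1,((1-\alpha)\sqrt T/d)^{1/3}\big\},
\]
respectively. The smaller of these two numbers is $\Gamma$. \hfill$\square$

\section{Regret analysis of Algorithm~\ref{alg:repair}}\label{app:memoryless}

\subsection{Definitions}

Fix a run of $\mathtt{IMPROVE}(b,\epsilon)$. Because the oracle is memoryless, a call at $w$ is a hit with a probability $H(w)$ that depends on nothing else. For the current $V$ and $g\sim\cN(0,I)$, define
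\[
\psi(x)=\E H(x+\kappa V^{-1/2}g),\qquad P(x)=\E\psi(x+\kappa V^{-1/2}g).
\]
Thus $P(x)$ is the probability of a hit for a query drawn from $\cN(x,2\kappa^2V^{-1})$. Also let
\[
\bar\theta=\theta^*-V^{-1}\theta^*,\qquad \Phi=\|\mu-\theta^*\|_V^2 .
\]

\subsection{Repairs make progress}

\begin{lemma}\label{lem:repair}
If $b\le\alpha h^*$, the expected change of $\Phi$ in a repair, given the past, is at most $\eta(2P(\mu)-3/4)$.
\end{lemma}

\begin{proof}
Every query $w$ with $\ip{a^*}{w-\theta^*}\ge0$ gives a hit. Since $|\ip{a^*}{\bar\theta-\theta^*}|\le\|a^*\|_{V^{-1}}$, we get
\[
P(\bar\theta)\ge\PP\big(\cN(0,1)\ge1/(\sqrt2\kappa)\big)\ge0.49 .
\]

We have $V=I+\sum n_aaa^\top$, so $\tilde\theta\sim\cN(\bar\theta,\kappa^2V^{-1})$. Given $s$, the point $x$ therefore has law $\cN(\mu+s(\bar\theta-\mu),\kappa^2V^{-1})$. Differentiating the Gaussian density gives
\[
\nabla\psi(x)=\kappa^{-1}V^{1/2}\,\E\big[H(x+\kappa V^{-1/2}g)\,g\big].
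\]
Hence $\E[u\mid x,s]=\nabla\psi(x)$ and $\E[u\mid s]=\nabla P(\mu+s(\bar\theta-\mu))$. Integrating over $s$,
\begin{equation}\label{eq:ftc}
\E\ip u{\bar\theta-\mu}=P(\bar\theta)-P(\mu).
\end{equation}

Let $Z$ be the matrix with columns $g_1,\dots,g_K$. Then
\begin{equation}\label{eq:unorm}
\|u\|_{V^{-1}}=\frac{\|Z\chi\|}{K\kappa}\le\frac{\|Z\|_{\rm op}}{\kappa\sqrt K},
\end{equation}
so $\E\|u\|^2_{V^{-1}}\le9/\kappa^2$ by Lemma~\ref{lem:gauss}(d). As $\|\bar\theta-\theta^*\|_V\le1$, \eqref{eq:ftc} gives
\[
\E\ip u{\theta^*-\mu}\ge0.49-P(\mu)-3/\kappa\ge0.44-P(\mu).
\]
The repair moves $\mu$ by $\eta V^{-1}u$, which changes $\Phi$ by $-2\eta\ip u{\theta^*-\mu}+\eta^2\|u\|^2_{V^{-1}}$. Since $9\eta/\kappa^2=1/8$, the expected change is at most $\eta(2P(\mu)-0.88+0.125)$.
\end{proof}

\begin{lemma}\label{lem:success}
If $b\le\alpha h^*$, then $\mathtt{IMPROVE}(b,\epsilon)$ fails with probability at most $1/2$, whatever happened before the run.
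\end{lemma}

\begin{proof}
Reaching the horizon is not a failure. For the analysis, complete an interrupted iteration with fictitious rounds and then stop. There are at most $J+S+1$ iterations, and initially $\Phi\le1$.

If an addition changes $(V,\mu)$ to $(V',\mu')$, then
\[
V'(\mu'-\theta^*)=V(\mu-\theta^*)+a\sum\zeta_t,
\]
where the sum runs over its $n_a$ rounds. Since $V'\succeq V$ and $n_a\|a\|_{V'^{-1}}^2\le1$, the expected increase of $\Phi$ is at most $1$.

Let $X$ count the repairs so far. By Lemma~\ref{lem:repair}, a repair with $P(\mu)\le1/4$ does not increase $\Phi+\eta X/4$ in expectation. If $P(\mu)>1/4$, a repair increases it by at most $3\eta/2$ in expectation, but occurs with probability at most $(3/4)^K\le1/(4\eta)$. So every iteration increases $\Phi+\eta X/4$ by at most $2$ in expectation. At the end, since $\Phi\ge0$, $\eta/4=18\sqrt d$ and $J\le S\sqrt d$,
\[
\E X\le\frac{1+2(J+S+1)}{18\sqrt d}\le\frac{5J+2S}{18\sqrt d}\le\frac{7S}{18}.
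\]
Failure requires $X=S$, so Markov's inequality finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:memoryless}}

There are $O(L^2)$ runs of \texttt{IMPROVE}. Each has $O(J)$ iterations with at most $2K$ calls, which gives the number of calls.

We work on the event that the following three statements hold:
\begin{itemize}
\item Every design satisfies $\|\hat\theta-\theta^*\|_V\le\beta$ at all times.
\item Every $d\times K$ standard Gaussian matrix used to generate queries has operator norm at most $3\sqrt K$.
\item No target $b\le\alpha h^*$ leads to $\lceil3L\rceil$ failures.
\end{itemize}
By Lemmas~\ref{lem:conf}, \ref{lem:gauss}(d) and~\ref{lem:success}, the complement has probability $O(L^2/T^2)$ and contributes $O(1)$.

Within a run $V$ only increases, so \eqref{eq:unorm} gives $\|\mu-\hat\theta\|_V=\|\pi\|_{V^{-1}}\le3S\eta/\kappa$. Every query $w$ in step (a) has $\|w-\mu\|_V\le3\kappa\sqrt{2K}$, and hence $\|w-\theta^*\|_V\le W$. So the answer of a hit in that step satisfies
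\begin{equation}\label{eq:hit}
\ip a{\theta^*}\ge b-W\|a\|_{V^{-1}} .
\end{equation}

We claim that the outer loop maintains
\begin{equation}\label{eq:inv}
\ip{\bar a}{\theta^*}\ge l,\qquad \alpha h^*\le l+4\epsilon .
\end{equation}
This holds initially. If an action is returned, its mean is at least $l+\epsilon$ by \eqref{eq:hit}, and $\alpha h^*\le(l+\epsilon)+3\epsilon$. If all attempts fail, then $\alpha h^*<l+2\epsilon$. In both cases \eqref{eq:inv} holds after the update.

Now consider an added action, and let $v=W\|a\|_{V^{-1}}>\epsilon$ at the time of its addition. By \eqref{eq:hit} and \eqref{eq:inv}, each play of it has $\alpha$-regret at most $2\epsilon+v\le3v$. By \eqref{eq:add}, $n_a\le2W^2/v^2$. So the addition costs at most $6W^2/\epsilon$, and its replay in one repair costs at most $6W^2/(\kappa^2\epsilon)+2$. We have $W=O(d^{3/4}L)$, $J=O(dL)$ and $S=O(\sqrt dL)$. One run therefore costs at most
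\[
\frac{6JW^2}\epsilon\Big(1+\frac S{\kappa^2}\Big)+2JS=O\Big(\frac{d^{5/2}L^4}\epsilon\Big).
\]
Let $\epsilon_1=d^{5/4}L^{5/2}/\sqrt T$. There are $O(L)$ runs for each value of $\epsilon$, and these values decrease geometrically and exceed $\epsilon_1$. So all runs together cost $O(d^{5/2}L^5/\epsilon_1)$. By \eqref{eq:inv}, the remaining rounds cost at most $4\epsilon_1T$. Both terms are $O(d^{5/4}L^{5/2}\sqrt T)$. \hfill$\square$

\section{Auxiliary Lemmas}

\begin{lemma}[{\cite[Theorem 2]{APS}}]\label{lem:conf}
For a design built from at most $T$ adaptively chosen plays, with probability at least $1-T^{-2}$ we have $\|\hat\theta-\theta^*\|_V\le\beta$ at all times.
\end{lemma}

\begin{lemma}[{\cite[Theorem 24.2]{LS}}]\label{lem:ball}
Let $d\le2T$. For every linear bandit algorithm on the unit ball of $\R^d$ with standard Gaussian noise, there is a parameter of squared norm $d^2/(48T)$ for which the expected regret is at least $d\sqrt T/(16\sqrt3)$.
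\end{lemma}

\begin{lemma}\label{lem:gauss}
Let $g\sim\cN(0,I)$.
\begin{enumerate}
\item[(a)] For $\ell\ge1$, $\PP(\cN(0,1)\ge\sqrt\ell)\ge e^{-\ell}/6$.
\item[(b)] If $F$ is $\sigma$-Lipschitz and $\nu$ is the mean or a median of $F(g)$, then $\PP(F(g)>\nu+\sigma t)\le e^{-t^2/2}$ for all $t\ge0$.
\item[(c)] If $\Sigma'\preceq\Sigma$, every symmetric convex set has at least as much mass under $\cN(0,\Sigma')$ as under $\cN(0,\Sigma)$.
\item[(d)] If $Z$ is a $d\times K$ standard Gaussian matrix with $K\ge d\ge2$, then $\E\|Z\|_{\rm op}^2\le9K$ and $\PP(\|Z\|_{\rm op}>3\sqrt K)\le e^{-K/2}$.
\end{enumerate}
\end{lemma}

Part (a) follows from the bound $\PP(\cN(0,1)\ge x)\ge x\varphi(x)/(1+x^2)$. Parts (b) and (c) are Gaussian concentration and Anderson's inequality. Part (d) follows from (b) and Gordon's bound $\E\|Z\|_{\rm op}\le\sqrt d+\sqrt K$. See \cite[Chapters 1 and 3]{LT}.

\end{document}
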